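# Hermite-Birkhoff Problems Which Are Poised for Every Tchebycheffian Operator

Claude

*Autonomous unpublished manuscript*

We determine which sets of Hermite-Birkhoff conditions, stated in the generalized derivatives of a Tchebycheffian operator $L$ of order $m$, are poised for every such $L$. The criterion is the existence of certain lattice paths. It applies to any number of conditions, and for $r$ nodes it can be tested in $O(rm^2)$ operations. For exactly $m$ conditions it reduces to the sufficient condition of Atkinson and Sharma, applied to each indecomposable component. That condition is known not to be necessary for polynomials. We show that it is necessary as soon as poisedness is required, at all nodes, for all products of real first order factors with constant coefficients. The results are applied to spline interpolation, smoothing and unbiased prediction.

## 1. Introduction

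Let $a_1,\dots,a_m$ be positive functions on $[0,1]$ with $a_i\in C^i$ and $a_i(0)=1$, and put

$$M_0=I,\qquad M_k=D\,\frac1{a_{m+1-k}}\,M_{k-1}\quad(k=1,\dots,m),\qquad L=M_m. \tag{1.1}$$

We call $L$, together with this factorization, a *Tchebycheffian operator*. Take nodes $0<t_1<\dots<t_r<1$ and a set $E$ of $n$ pairs $(i,k)$ with $1\le i\le r$ and $0\le k<m$. The Hermite-Birkhoff problem is to minimize $\int_0^1(Lu)^2$ subject to

$$(M_ku)(t_i)=y_{ik},\qquad (i,k)\in E. \tag{1.2}$$

Kimeldorf and Wahba [8] give its solution explicitly when $E$ is *poised*, that is, when

$$Lu=0,\qquad (M_ku)(t_i)=0\quad\text{for }(i,k)\in E \tag{1.3}$$

has only the solution $u=0$. They note that $m$ or more function values are poised for any $L$, whereas derivative data need not be. The operator expresses a choice of smoothness criterion, or of stochastic model, and has nothing to do with the way the data were collected. We therefore ask which sets $E$ are poised for every $L$.

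Some terminology is needed to describe what is known. We call $k$ the *level* of $(i,k)$, and $R_i=\{k:(i,k)\in E\}$ the $i$-th *row*. A *block* of a set of integers is a maximal run of consecutive members, and its *foot* is its least member. A block is *odd* if its length is odd. A block of $R_i$ is *supported* if some earlier row and some later row each contain a level below its foot.

Let $\pi_j$ be the number of elements of $E$ of level at most $j$. The *Pólya condition* is that $\pi_j\ge j+1$ for all $j<m$. When $n=m$, such a set is *indecomposable* if $\pi_j\ge j+2$ for all $j<m-1$.

For $L=D^m$ and $n=m$, Atkinson and Sharma [1] proved that a set satisfying the Pólya condition is poised if it has no supported odd block. Their theorem extends to Tchebycheffian operators (see [6, 10]). In the other direction, Lorentz [9] showed that an indecomposable set fails to be poised for $D^m$ at some nodes if one of its rows has exactly one supported odd block; see also Karlin and Karon [6]. The full converse is false for $D^m$, as Lorentz and Zeller [11] found. For $n>m$, sufficient conditions come from subsets of $m$ elements, or from zero counts going back to Birkhoff [2].

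Section 2 describes the possible signs of the generalized derivatives of a solution of $Lu=0$. Section 3 uses this description to give a necessary and sufficient condition, for any $n$, that $E$ be poised for every $L$.

Section 4 treats $n=m$. It proves the full converse of the Atkinson-Sharma theorem for the family of operators $(D-\lambda_{m-1})\cdots(D-\lambda_0)$ with real $\lambda_j$. It also shows that the case $n>m$ cannot be reduced to the case $n=m$.

In Section 5 we return to splines and prediction, and we settle the simpler question in which $M_k$ is replaced by $D^k$.

## 2. The Sign Structure

If $Lu=0$, the functions $f_k=M_ku/a_{m-k}$ satisfy

$$f_k'=a_{m-k-1}f_{k+1}\quad(k<m-1),\qquad f_{m-1}'=0. \tag{2.1}$$

The *degree* of a solution $u\neq0$ is the largest $d$ with $f_d\not\equiv0$. Then $f_d$ is a nonzero constant, which we may take to be positive. By Rolle's theorem, $f_k$ has at most $d-k$ zeros for $k\le d$. We fix $d<m$ throughout this section.

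A *sign vector* is a vector $\sigma=(\sigma_0,\dots,\sigma_d)$ with entries $\pm1$ and $\sigma_d=1$. Its *profile* is defined by

$$Z_k=\#\{j:\ k\le j<d,\ \sigma_j=\sigma_{j+1}\},\qquad k=0,\dots,d.$$

Profiles are exactly the integer vectors with $Z_d=0$ and $Z_k-Z_{k+1}\in\{0,1\}$. We identify a sign vector with its profile.

For $R\subset\{0,\dots,d-1\}$, we say that $\sigma^-$ *passes through $R$* to $\sigma^+$ if

$$\sigma_k^-=-\sigma_{k+1}^-\ \text{ and }\ \sigma_k^+=\sigma_{k+1}^+\quad(k\in R),\qquad \sigma_k^+=\sigma_k^-\quad(k\notin R). \tag{2.2}$$

Such a passage exists if and only if $Z_k^-=Z_{k+1}^-$ for all $k\in R$, and $\sigma^+$ is then determined. Suppose $u$ has degree $d$ and $0<z<1$. By (2.1), the signs of $f_0,\dots,f_d$ just to the left of $z$ pass through $\{k<d:f_k(z)=0\}$ to their signs just to the right.

For $R\subset\{0,\dots,d\}$ and $0\le j,k\le d$, let

$$c_R(j,k)=\#\{x\in R:\ x\ge\min(j,k)\}-\#\{\text{odd blocks of }R\text{ with foot}>\max(j,k)\}. \tag{2.3}$$

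This number is non-negative. We write $x_+=\max(x,0)$.

**LEMMA 2.1.** *Let $Z^-$ pass through $R$ to $Z^+$. Then for every $R'\subset R$ and all $j,k$,*

$$Z_k^+\ge Z_j^-+c_{R'}(j,k)-(k-j)_+. \tag{2.4}$$

*If $Z_k^-=Z_{k+1}^-+1$ whenever $k\ge0$ and $k+1$ is the foot of an odd block of $R$, then*

$$Z_k^+=Z_k^-+c_R(k,k)\quad\text{for all }k. \tag{2.5}$$

*Proof.* For $h\in R$, the pair $\sigma_h,\sigma_{h+1}$ changes from unequal to equal. The sign at the foot of a block of length $l$ is multiplied by $(-1)^l$. Hence for $h\notin R$ the pair changes its status exactly when $h+1$ is the foot of an odd block. It follows that $Z_k^+-Z_k^-\ge c_R(k,k)$, with equality if every pair of the latter kind was equal beforehand. This proves (2.5).

Adjoining a level below $k$ to a set does not change $c(k,k)$. Adjoining any other level raises the first count in (2.3) by one and the second by at most one. Therefore $Z_k^+-Z_k^-\ge c_{R'}(k,k)$ for all $k$.

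If $k\le j$, combine this inequality at level $j$ with
$$Z_k^+\ge Z_j^++|R'\cap[k,j)|.$$
If $k>j$, combine it at level $k$ with
$$Z_k^-\ge Z_j^--(k-j)+|R'\cap[j,k)|.$$
In both cases (2.4) results. ∎

**LEMMA 2.2.** *If $Z$ and $Y$ are profiles with $Z_k\le Y_k$ for all $k$, then $Y$ can be reached from $Z$ by finitely many passages.*

*Proof.* Suppose $Z\ne Y$, and let $j$ be the least index with $Z_j<Y_j$. If $j>0$, then $Z_{j-1}=Y_{j-1}\ge Y_j>Z_j$, so $Z_{j-1}=Z_j+1$.

Since $Z_j<Y_j\le d-j$, there is a least $k$ with $j\le k<d$ and $Z_k=Z_{k+1}$. For this $k$,
$$Z_k=Z_j-(k-j)<Y_j-(k-j)\le Y_k,$$
and either $k=0$ or $Z_{k-1}=Z_k+1$. By (2.5), passage through $\{k\}$ raises $Z_k$ by one and changes no other coordinate. Repeat until $Y$ is reached. ∎

The next lemma shows that, once the operator is free, (2.2) is the only restriction on the signs.

**LEMMA 2.3.** *Let $0=z_0<z_1<\dots<z_{N+1}=1$, and let $\sigma^{\nu-1}$ pass through $S_\nu$ to $\sigma^\nu$ for $\nu=1,\dots,N$. Then there are an operator (1.1) with all $a_i\in C^\infty$ and a solution of $Lu=0$ of degree $d$ with the following properties for $k\le d$: $f_k$ has the sign $\sigma_k^\nu$ on $(z_\nu,z_{\nu+1})$, and its zeros are the $z_\nu$ with $k\in S_\nu$.*

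*Proof.* Put $f_d=1$, and suppose that $f_{k+1}$ has been constructed. We choose numbers $y_0,\dots,y_{N+1}$ such that $y_\nu$ has the sign required of $f_k(z_\nu)$ and

$$\operatorname{sgn}(y_{\nu+1}-y_\nu)=\sigma_{k+1}^\nu. \tag{2.6}$$

Set $y_\nu=0$ if $k\in S_\nu$. By (2.2), no two such indices are consecutive. On each maximal run of the other indices the required sign is constant. Choose numbers satisfying (2.6) within the run, and add a constant so that all of them have this sign. Then (2.2) shows that (2.6) also holds next to each zero.

Let $\psi_\nu\ge0$ be a nonzero $C^\infty$ function supported in $(z_\nu,z_{\nu+1})$. For small $\eta>0$ there are, by (2.6), positive $b_\nu$ such that $w=\eta+\sum b_\nu\psi_\nu$ satisfies

$$\int_{z_\nu}^{z_{\nu+1}}wf_{k+1}=y_{\nu+1}-y_\nu .$$

Put
$$a_{m-k-1}=\frac{w}{w(0)},\qquad f_k(t)=\frac1{w(0)}\Bigl(y_0+\int_0^twf_{k+1}\Bigr).$$
The function $f_k$ is strictly monotone between consecutive $z_\nu$, so it has the required signs. Finally, take the remaining $a_i$, including $a_m$, equal to $1$, and let $u=f_0$. ∎

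Lemma 2.1 is a local form of the Budan-Fourier theorem, which Goodman and Lee [4], among others, have used to obtain sufficient conditions in Hermite-Birkhoff interpolation. Saldanha, Shapiro and Shapiro [13] follow sign patterns along solutions of (2.1) for a different purpose. The freedom of the $a_i$ is essential in Lemma 2.3: for polynomials, some arrangements of zeros allowed by Rolle's theorem do not occur (see [14]).

## 3. The General Criterion

A *$d$-path* is a sequence $k_0,k_1,\dots,k_r$ in $\{0,\dots,d\}$ with $k_r=d$. One should picture it as running at level $k_i$ between the nodes $t_i$ and $t_{i+1}$. Let $c_i$ denote the count (2.3) for the set $R_i\cap[0,d]$. The *excess* of the path is

$$\sum_{i=1}^r\bigl[c_i(k_{i-1},k_i)-(k_i-k_{i-1})_+\bigr]. \tag{3.1}$$

Thus, disregarding levels above $d$, the path gains one for each condition on or above it. It loses one for each odd block wholly above it, and one for each upward step.

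Let $e_d(E)$ be the greatest excess of a $d$-path. The constant path shows that $e_d(E)\ge0$, and that $e_d(E)>0$ if $E$ has an element of level $d$.

**LEMMA 3.1.** *Fix the nodes and $d<m$. If (1.3) has a solution of degree $d$ for some Tchebycheffian operator, then $e_d(E)=0$. Conversely, if $e_d(E)=0$, it has such a solution for some operator with all $a_i\in C^\infty$.*

*Proof.* Let $u$ be a solution of degree $d$. Away from the zeros of $f_0,\dots,f_d$, let $Z(t)$ be the profile of their signs. By (2.4), each $Z_k(t)$ is nondecreasing, and along any $d$-path

$$Z_{k_i}(t_i+)\ge Z_{k_{i-1}}(t_i-)+c_i(k_{i-1},k_i)-(k_i-k_{i-1})_+ .$$

Summing over $i$, we find that the excess is at most $Z_d(t_r+)-Z_{k_0}(t_1-)\le0$.

For the converse, define $Z_k^0=0$ and

$$Z_k^i=\max_{0\le j\le d}\bigl[Z_j^{i-1}+c_i(j,k)-(k-j)_+\bigr], \tag{3.2}$$

so that $Z_d^r=e_d(E)$. Suppose this number is zero. Since $Z_d^i\ge Z_d^{i-1}+c_i(d,d)$, we have $Z_d^i=0$ and $d\notin R_i$ for every $i$.

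Fix $i$, write $R=R_i\cap[0,d]$, and put $Y_k^i=Z_k^i-c_i(k,k)$. By (2.3) and (3.2), $Y_k^i=\max_j\phi_j(k)$, where

$$\phi_j(k)=\begin{cases}Z_j^{i-1}-\#\{x\notin R:\ j\le x<k\},&j\le k,\\[2pt] Z_j^{i-1}+\#\{\text{odd blocks of }R\text{ with foot in }(k,j]\},&j\ge k.\end{cases} \tag{3.3}$$

Consider the difference $\phi_j(k)-\phi_j(k+1)$. For $j\le k$ it is $1$ if $k\notin R$, and $0$ otherwise. For $j>k$ it is $1$ if $k+1$ is the foot of an odd block, and $0$ otherwise. Hence:

- it always lies in $\{0,1\}$;
- it is $0$ for every $j$ if $k\in R$;
- it is $1$ for every $j$ if $k+1$ is the foot of an odd block.

The difference $Y_k^i-Y_{k+1}^i$ inherits these three properties, and $Y_d^i=0$. Therefore $Y^i$ is a profile which can pass through $R$, and by (2.5) the result is $Z^i$. In particular every $Z^i$ is a profile.

Taking $j=k$ in (3.3) gives $Y^i\ge Z^{i-1}$. By Lemma 2.2, finitely many passages lead from $Z^{i-1}$ to $Y^i$. Place them, in order, at distinct points of $(t_{i-1},t_i)$, where $t_0=0$. Place the passage from $Y^i$ to $Z^i$ at $t_i$.

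Lemma 2.3 now supplies an operator and a solution of degree $d$ which satisfies the conditions (1.3) of level at most $d$. The conditions of higher level hold because $f_k\equiv0$ for $k>d$. ∎

We can now answer the question of Section 1.

**THEOREM 3.1.** *For a set $E$ with any number of elements, the following are equivalent.*

(i) *$E$ is poised for every Tchebycheffian operator of order $m$ and all nodes.*

(ii) *For some one set of nodes, $E$ is poised for every Tchebycheffian operator of order $m$ with all $a_i\in C^\infty$.*

(iii) *For each $d=0,1,\dots,m-1$ there is a $d$-path of positive excess.*

*Condition (iii) can be tested in $O(rm^2)$ additions and comparisons. Moreover, there is a Tchebycheffian operator $L^*$, depending only on $m$, such that (iii) holds if and only if $E$ is poised for $L^*$ at all nodes.*

*Proof.* The equivalences follow from Lemma 3.1.

In (3.3), the maxima over $j\le k$ are found for all $k$ in one upward sweep, and those over $j\ge k$ in one downward sweep. Thus each step of (3.2) takes $O(m)$ operations, and there are $rm$ steps in all.

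It remains to construct $L^*$. If $e_d(E)=0$, Lemma 3.1 and Rolle's theorem show that $E$ has at most $d(d+1)/2$ elements of level at most $d$. Delete the other elements, and then the empty rows, to obtain a set $E'$. For given $m$, only finitely many pairs $(d,E')$ arise.

Each pair has an operator and a solution of degree $d$ satisfying the conditions of $E'$. Transfer these affinely to disjoint closed subintervals of $(0,1)$, and extend the weights to positive $C^\infty$ functions equal to $1$ at $0$. This defines $L^*$. Each solution continues to a solution of $L^*u=0$ of the same degree. It satisfies the deleted conditions wherever their nodes are put. ∎

**EXAMPLE 3.1.** Let $m=5$, and let there be six rows of one element each, with levels $0,0,1,1,0,0$. For $d=0,1$ the constant path has positive excess. For $d=2,3,4$ the path $0,0,0,1,1,0,d$ has excess $5-d$. Hence $E$ is poised for every $L$. Theorem 4.1 below shows that none of its five-element subsets has this property, since each is indecomposable and has a supported odd block.

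## 4. Operators with Constant Coefficients

For $\lambda=(\lambda_0,\dots,\lambda_{m-1})\in\mathbb R^m$, take $a_m=e^{\lambda_0t}$ and $a_{m-j}=e^{(\lambda_j-\lambda_{j-1})t}$ for $1\le j<m$. Then $M_ku$ is a positive function times

$$v_k=(D-\lambda_{k-1})\cdots(D-\lambda_0)u .$$

We call these operators *exponential*. The class is preserved by increasing affine changes of variable, so we may place the nodes anywhere on the line.

The equation $Lu=0$ reads $v'=J_\lambda v$, where $J_\lambda$ has diagonal $\lambda$, ones on the superdiagonal, and zeros elsewhere. Put $G_\lambda(t)=\exp(tJ_\lambda)$. When $n=m$, the set $E$ is poised if and only if

$$\Delta=\det\bigl[G_\lambda(t_h)_{k,x}\bigr]_{(h,k)\in E,\ 0\le x<m}\neq0. \tag{4.1}$$

For sets of levels of equal size, $S\le S'$ means that the inequality holds term by term when both are listed in increasing order. We write $\Sigma S$ for the sum of the members of $S$, and $\lambda(S)=\sum_{x\in S}\lambda_x$. Let $g_\lambda(S,S')$ be the minor of $G_\lambda(1)$ with rows $S$ and columns $S'$. The positivity statement in the next lemma is standard in the theory of total positivity [5].

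**LEMMA 4.1.** *The minor $g_\lambda(S,S')$ is positive if $S\le S'$, and is zero otherwise. If $S\le S'$ and $\mu\in\mathbb R^m$, then*

$$\lim_{\Lambda\to\infty}\Lambda^{-1}\log g_{\Lambda\mu}(S,S')=\max\{\mu(U):\ S\le U\le S'\}. \tag{4.2}$$

*The corresponding minor of $G_\lambda(-1)$ is $(-1)^{\Sigma S+\Sigma S'}g_{-\lambda}(S,S')$.*

*Proof.* Write $S\to U$ if the set $U$ is obtained by raising one member of $S$ by one, to a level not in $S$. Since $G_\lambda'=J_\lambda G_\lambda$, the minors of $G_\lambda(t)$ satisfy

$$\frac{d}{dt}\,g(S,S';t)=\lambda(S)\,g(S,S';t)+\sum_{S\to U}g(U,S';t).$$

At $t=0$ they equal $1$ if $S=S'$ and $0$ otherwise. Solving this triangular system gives

$$g_\lambda(S,S')=\sum_{S=S_0\to\cdots\to S_N=S'}\ \int\exp\Bigl(\sum_\nu s_\nu\lambda(S_\nu)\Bigr)\,ds,$$

where the integral is over the simplex $s_\nu\ge0$, $\sum s_\nu=1$. Such chains exist exactly when $S\le S'$, and the sets which occur in them are the $U$ with $S\le U\le S'$. This proves the first assertion and (4.2).

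For the last assertion, observe that conjugation by $\operatorname{diag}((-1)^k)$ carries $-J_\lambda$ to $J_{-\lambda}$. ∎

In the next two lemmas $n=m$, the set $E$ is indecomposable, and the row $R=R_i$ has a supported odd block $\{k,\dots,k+l-1\}$. Call the elements of earlier rows *left* and those of later rows *right*. Let their numbers be $p$ and $q$. The set $C$ of levels not in $R$ has $p+q$ members.

We call $Q\subset C$ *admissible* if there is a bijection from the left and right elements onto $C$ which sends no element below its own level and sends the right elements onto $Q$. Put

$$\varepsilon(Q)=(-1)^{\#\{(x,y)\in R\times Q:\ x<y\}}.$$

**LEMMA 4.2.** *There are admissible sets $Q_0,Q_1$ with $\varepsilon(Q_0)=-\varepsilon(Q_1)$.*

*Proof.* Let $N=p+q$. List $C$ as $\gamma_1<\dots<\gamma_N$, and number the left and right elements so that their levels are $x_1\le\dots\le x_N$. Since $\pi_{m-2}=m$, we have $\gamma_N=m-1$.

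For $h<N$, the number of these elements of level at most $\gamma_h$ is
$$\pi_{\gamma_h}-(\gamma_h+1-h)\ge h+1.$$
Hence $x_{h+1}\le\gamma_h$ for $h<N$, and $x_h\le\gamma_h$ for all $h$.

For some $s$ we have $\gamma_s=k-1$ and $\gamma_{s+1}=k+l$. Element number $s+1$ has level at most $k-1$. Because the block is supported, some element on the opposite side of row $i$ also has level at most $k-1$. Set these two aside. The levels $x_1'\le\dots\le x_{N-2}'$ of the others satisfy

$$x_h'\le x_{h+1}\le\gamma_h\quad(h<s),\qquad x_h'\le x_{h+2}\le\gamma_{h+2}\quad(h\ge s).$$

We may therefore send them, in order, onto $C\setminus\{k-1,k+l\}$. The two elements set aside can be sent to $k-1$ and $k+l$ in either order. This gives two admissible sets which differ only by the exchange of $k-1$ for $k+l$. The exchange multiplies $\varepsilon$ by $(-1)^l=-1$. ∎

**LEMMA 4.3.** *There are an exponential operator and nodes for which $E$ is not poised.*

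*Proof.* Take $t_i=0$, and

$$t_h=-1+\delta\tau_h\quad(h<i),\qquad t_h=1+\delta\tau_h\quad(h>i),$$

where $\tau_1<\dots<\tau_r$ will be fixed presently and $\delta>0$ is small. We first find the leading term of $\Delta$ as $\delta\to0$ with $\lambda$ fixed.

The rows of (4.1) which belong to the right elements form a product $WG_\lambda(1)$. Here $W$ is the $q\times m$ matrix whose row $(h,j)$ is row $j$ of $G_\lambda(\delta\tau_h)$. The entry of this row in column $x$ is zero for $x<j$, and otherwise it is

$$\delta^{x-j}\bigl(\tau_h^{x-j}/(x-j)!+O(\delta)\bigr).$$

Let $b_1\le\dots\le b_q$ be the levels of the right elements. The minor of $W$ on a set $S$ of columns is therefore

$$\delta^{\Sigma S-(b_1+\dots+b_q)}\bigl(P_S(\tau)+O(\delta)\bigr), \tag{4.3}$$

where the polynomial $P_S$ does not depend on $\lambda$. The minor vanishes identically unless $S$ dominates $(b_1,\dots,b_q)$ term by term.

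Dominating sets exist by Lemma 4.2. There is a least one, $B$, whose members are $b_1^*=b_1$ and $b_h^*=\max(b_h,b_{h-1}^*+1)$. Every other dominating set has a larger sum.

To see that $P_B\not\equiv0$, we use a theorem of Birkhoff and Ferguson [2, 3; see also 10]: *for $L=D^m$ and a set of $m$ elements satisfying the Pólya condition, the determinant (4.1) is not the zero polynomial in the nodes.* Up to sign, $P_B$ is this determinant for the right elements, placed at the $\tau_h$, together with one further row, placed at $0$, which consists of the levels not in $B$. That set satisfies the Pólya condition because $B$ dominates $(b_1,\dots,b_q)$. The determinant is unchanged by a common translation of the nodes, so fixing one node at $0$ does not make it vanish identically.

The left elements give in the same way a least set $A$ and a nonzero polynomial. Fix an increasing $\tau$ at which neither polynomial vanishes.

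The rows of (4.1) which belong to $R_i$ are unit vectors. Removing them leaves a determinant with columns $C$. Expand it by Laplace's rule along the right elements, and apply the Cauchy-Binet formula and (4.3) to both factors of each term.

In the term where the right elements take the columns $Q$, the Laplace sign is $\prod_{y\in Q}(-1)^{|C\cap[0,y)|}$, apart from a fixed factor. By Lemma 4.1, the minor of $G_\lambda(-1)$ contributes $(-1)^{\Sigma Q}$, again apart from a fixed factor. The product of these two signs is $\varepsilon(Q)$. Hence there are an integer $\alpha$ and a constant $\kappa\ne0$, both independent of $\lambda$, such that

$$\lim_{\delta\to0}\delta^{-\alpha}\Delta=\kappa F(\lambda),\qquad F(\lambda)=\sum_{Q\subset C,\ |Q|=q}\varepsilon(Q)\,g_{-\lambda}(A,C\setminus Q)\,g_\lambda(B,Q). \tag{4.4}$$

We next show that any admissible set $Q_*$ can be made to dominate this sum. Let $\mu$ be $1$ on $Q_*$, $-1$ on $C\setminus Q_*$, and $0$ on $R$. Put $\lambda=\Lambda\mu$. By (4.2), a nonzero term of (4.4) has modulus $\exp(\Lambda\rho_Q+o(\Lambda))$, where

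$$\rho_Q=\max_{A\le U\le C\setminus Q}\bigl(-\mu(U)\bigr)+\max_{B\le V\le Q}\mu(V)\ \le\ p+q .$$

Equality requires $U=C\setminus Q_*$ and $V=Q_*$. In that case $C\setminus Q_*\le C\setminus Q$ and $Q_*\le Q$, and comparison of sums gives $Q=Q_*$. For $Q=Q_*$ the term is nonzero and equality does hold, since admissibility gives $A\le C\setminus Q_*$ and $B\le Q_*$. Thus $F(\Lambda\mu)$ has the sign $\varepsilon(Q_*)$ for large $\Lambda$.

By Lemma 4.2, $F$ takes opposite signs at two points of $\mathbb R^m$. For one sufficiently small $\delta$, so does $\Delta$. It therefore vanishes at some $\lambda$ on the segment joining them. ∎

The clustering of nodes in this proof is the method of coalescence of Karlin and Karon [6] and Lorentz and Zeller [12]. The added step is the choice of $\lambda$ which singles out an arbitrary admissible term.

Now suppose that $n=m$ and that $E$ satisfies the Pólya condition. Cut $E$ after each level $j$ with $\pi_j=j+1$, and renumber the levels of each piece from $0$. The resulting indecomposable sets are the *components* of $E$.

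**THEOREM 4.1.** *If $n=m$, the following are equivalent.*

(i) *$E$ is poised for every Tchebycheffian operator of order $m$ and all nodes.*

(ii) *$E$ is poised for every exponential operator of order $m$ and all nodes.*

(iii) *$E$ satisfies the Pólya condition, and no component of $E$ has an odd block which is supported within that component.*

*Proof.* The solutions of $Lu=0$ of degree at most $j$, together with $0$, form a space of dimension $j+1$. Hence the Pólya condition is necessary for every operator.

Suppose it holds, and express the conditions (1.3) in terms of the initial values of (2.1). The matrix is block triangular. Its diagonal blocks are the matrices of the components, each for the operator formed from the corresponding factors of $L$. We may therefore assume that $E$ is indecomposable, and that $m\ge2$.

Plainly (i) implies (ii), and (ii) implies (iii) by Lemma 4.3.

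That (iii) implies (i) is the Tchebycheffian form of the Atkinson-Sharma theorem. We deduce it from Theorem 3.1. Let $d<m$. We may suppose that no element has level $d$, so that each $R_i\cap[0,d]$ is a union of blocks of $R_i$.

Let $\alpha_i$ be the least member of $\{d\}\cup R_1\cup\dots\cup R_i$, and $\beta_i$ the least member of $\{d\}\cup R_{i+1}\cup\dots\cup R_r$. Put $k_i=\max(\alpha_i,\beta_i)$. Since two rows contain level $0$, this path descends along $\alpha$ to $0$ and then climbs along $\beta$ to $d$. No element lies below it.

An unsupported block of $R_i\cap[0,d]$ has its foot at or below $\max(\alpha_{i-1},\beta_i)$, so it is not wholly above the path. The excess is therefore $\pi_d-d>0$. ∎

**EXAMPLE 4.1.** Let $m=6$, with rows $\{0,1\}$, $\{1,4\}$, $\{0,1\}$ at the nodes $-1<x<1$. This indecomposable set has two supported odd blocks. It is a standard counterexample to the converse for polynomials (see [10, 11]). Indeed, if $u=(t^2-1)^2(\alpha t+\beta)$ and $u^{(4)}(x)=0$, then $\beta=-5\alpha x$ and
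$$u'(x)=\alpha(1-x^2)(1+15x^2).$$

Now take $L=(D-\Lambda)D^5$, which replaces $t^5$ in the basis by $\Lambda^{-1}e^{\Lambda(t-1)}$. As $\Lambda\to\infty$, the determinant tends to a nonzero multiple of $(x+1)(3x-1)$. For large $\Lambda$ the set thus fails to be poised at some $x\in(0,\tfrac12)$.

**EXAMPLE 4.2.** Let every row have one element, and let the levels be $0,0,1,1,\dots,K,K$, repeated $K$ times. For $d\le K$ the constant path has positive excess. For $d>K$, take $k_0=0$, let $k_i$ be the level of row $i$ for $0<i<r$, and let $k_r=d$. The excess is
$$2K(K+1)-K^2-(d-K)=K^2+3K-d.$$
So $E$ is poised for every operator of order $K^2+3K$.

Suppose, on the other hand, that a subset of $m'$ elements satisfies (iii) of Theorem 4.1 for order $m'$. Its last component has at least $m'-K$ elements, and none of them has lower elements of the component on both sides. Their levels thus form a nonincreasing sequence, of length at most $2K$, followed by a nondecreasing one, of length at most $4K$. Hence $m'\le7K$. Where Theorem 3.1 establishes order $m$, the Atkinson-Sharma theorem applied to subsets may therefore reach only $O(\sqrt m)$.

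We do not know whether (i) and (ii) of Theorem 4.1 remain equivalent for $n>m$.

## 5. Interpolation, Smoothing and Prediction

Let $\mathscr H$ consist of the functions $u$ for which $D^{m-1}u$ is absolutely continuous and $Lu\in\mathscr L_2[0,1]$. Let $N_1,\dots,N_n$ be the functionals in (1.2), and let $\omega_1,\dots,\omega_m$ be a basis of the null space of $L$.

Following [8], consider the process $Y=\sum\theta_j\omega_j+X$. Here $X$ is the zero mean Gaussian process with zero initial data for which $LX$ is white noise. A linear predictor $\sum d_\nu N_\nu Y$ of $Y(t)$ is unbiased with respect to $\theta$ exactly when

$$\sum_\nu d_\nu N_\nu\omega_j=\omega_j(t),\qquad j=1,\dots,m. \tag{5.1}$$

**THEOREM 5.1.** *Fix the nodes, the data $y_1,\dots,y_n$, and a positive definite matrix $[s_{\mu\nu}]$. Each of the following statements holds for every Tchebycheffian operator of order $m$ if and only if $e_d(E)>0$ for $d=0,\dots,m-1$.*

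(i) *Exactly one $u\in\mathscr H$ minimizes $\int_0^1(Lu)^2$ subject to $N_\nu u=y_\nu$ for all $\nu$.*

(ii) *Exactly one $u\in\mathscr H$ minimizes $\sum\sum(N_\mu u-y_\mu)s_{\mu\nu}(N_\nu u-y_\nu)+\int_0^1(Lu)^2$.*

(iii) *Every $Y(t)$ has an unbiased linear predictor based on $N_1Y,\dots,N_nY$.*

*Proof.* By Theorem 3.1 it suffices to show that, for a given $L$, each statement is equivalent to poisedness.

Theorems 3.1 and 5.1 of [8] give (i) and (ii) for continuous functionals under two hypotheses. The first is that $[N_\nu\omega_j]$ has rank $m$, which is poisedness. The second is that the $N_\nu$ are linearly independent on the functions of $\mathscr H$ with zero initial data. This always holds, because $M_k$ has order exactly $k$ and the derivatives of such a function can be prescribed freely at the nodes. Conversely, a nonzero solution of (1.3) can be added to any minimizer.

Finally, (5.1) is solvable if and only if every solution of (1.3) vanishes at $t$. It is therefore solvable for all $t$ if and only if $E$ is poised. ∎

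Example 3.2 of [8] uses ordinary derivatives in place of the $M_k$. For such data only the Hermite conditions count.

**THEOREM 5.2.** *Fix the nodes, and let $h_i$ be the least non-negative integer not in $R_i$. The functionals $u\mapsto u^{(k)}(t_i)$, $(i,k)\in E$, are poised for every Tchebycheffian operator of order $m$ if and only if $\sum h_i\ge m$.*

*Proof.* The null space of $L$ is spanned by an extended Tchebycheff system [7]. A nonzero member therefore has at most $m-1$ zeros, counted with multiplicity, and this proves sufficiency.

Suppose $\sum h_i<m$. Choose a positive $a_m\in C^\infty$, with $a_m(0)=1$, which equals $\prod_{j\ne i}|t-t_j|^{-h_j}$ near each $t_i$. Let the other weights be $1$. Then $u=a_m\prod_j(t-t_j)^{h_j}$ satisfies $Lu=0$ and equals $\pm(t-t_i)^{h_i}$ near $t_i$. Thus $u^{(k)}(t_i)=0$ for every $k\ne h_i$, and in particular for every $k\in R_i$. ∎

## References

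1. K. Atkinson and A. Sharma, A partial characterization of poised Hermite-Birkhoff interpolation problems, *SIAM J. Numer. Anal.* **6** (1969), 230–235.
2. G. D. Birkhoff, General mean value and remainder theorems with applications to mechanical differentiation and quadrature, *Trans. Amer. Math. Soc.* **7** (1906), 107–136.
3. D. Ferguson, The question of uniqueness for G. D. Birkhoff interpolation problems, *J. Approximation Theory* **2** (1969), 1–28.
4. T. N. T. Goodman and S. L. Lee, The Budan-Fourier theorem and Hermite-Birkhoff spline interpolation, *Trans. Amer. Math. Soc.* **271** (1982), 451–467.
5. S. Karlin, "Total Positivity," Vol. I, Stanford University Press, 1968.
6. S. Karlin and J. M. Karon, Poised and non-poised Hermite-Birkhoff interpolation, *Indiana Univ. Math. J.* **21** (1972), 1131–1170.
7. S. Karlin and W. J. Studden, "Tchebycheff Systems: with Applications in Analysis and Statistics," Interscience, 1966.
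8. G. Kimeldorf and G. Wahba, Some results on Tchebycheffian spline functions, *J. Math. Anal. Appl.* **33** (1971), 82–95.
9. G. G. Lorentz, Birkhoff interpolation and the problem of free matrices, *J. Approximation Theory* **6** (1972), 283–290.
10. G. G. Lorentz, K. Jetter and S. D. Riemenschneider, "Birkhoff Interpolation," Encyclopedia of Mathematics and its Applications 19, Addison-Wesley, 1983.
11. G. G. Lorentz and K. L. Zeller, Birkhoff interpolation, *SIAM J. Numer. Anal.* **8** (1971), 43–48.
12. G. G. Lorentz and K. L. Zeller, Birkhoff interpolation: coalescence of rows, *Arch. Math. (Basel)* **26** (1975), 186–192.
13. N. Saldanha, B. Shapiro and M. Shapiro, Grassmann convexity and multiplicative Sturm theory, revisited, arXiv:1902.09741.
14. B. Shapiro and M. Shapiro, A few riddles behind Rolle's theorem, arXiv:math/0302215.
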